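\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tz}{\tilde z}

\title{A Two-Thirds Power Law for the Optimal Voltage Tube of Current-Limited Resistive AC Microgrids with Constant Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how tightly current-limited inverters can regulate the voltages of a meshed AC microgrid with static resistive lines and time-varying constant power loads. The benchmark is a central planner that knows the future demand and keeps every voltage phasor within a small distance $\rho$ of its rated value. We assume that each load has a power factor bounded below or a size bounded by a multiple of the local rating, and that the filter capacitors draw at most a fraction $c<1/2$ of the rated current. We construct a smooth decentralized law that, with the planner's ratings and on every network, keeps the RMS deviation below $(H(c)+o(1))\rho^{2/3}$ from initial voltages near its tube. The constant is explicit, with $H(0)=(9/2)^{1/3}$. No causal controller achieves a better exponent, even if it is centralized and measures the loads. If the planner uses only a fraction $\kappa<1$ of each rating, a saturated droop law attains the phasor radius $(1+(1-\kappa^2)^{-1/2}+o(1))\rho$. As the admissible local overload grows, both constants are optimal among identical voltage-only controllers with a steady-state characteristic, whose tube contains their no-load voltage and attracts a $3\rho$-neighbourhood. This last claim requires phase deviations of order $\rho^{2/3}$ for the first constant, and $c<\kappa$ for the second.
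\end{abstract}

\section{Literature Review}

An islanded microgrid must hold its voltages in a narrow band using inverters that tolerate very little overcurrent. Constant power loads (CPLs) set these requirements against each other, since a falling voltage increases the current they draw. When a load exceeds the rating of its own inverter, other inverters have to supply the difference, and at the primary control level their own voltages are the only signal that they should.

Michos and Konstantopoulos \cite{MK} use a control barrier function to confine the voltages of a meshed AC network with time-varying CPLs to a tube around a nominal trajectory. Their gain is tuned to a known bound on each load fluctuation, and the inverter is assumed to deliver the resulting current. They leave open the design of a tube whose width adapts to the demand, so that current bounds and extreme loads can be accommodated. Related safety certificates exist for inverter networks \cite{Kundu} and DC microgrids \cite{Monir}. Recent work on actuation limits treats the optimal operation of one converter \cite{Streit} and the convergence of power-limiting droop control \cite{Irani}.

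The cost of using only local information has been studied for reactive power control of distribution feeders. Saturated local laws converge to the optimum of a surrogate problem \cite{Zhu}. Broad classes of local laws can miss a prescribed voltage band \cite{Qu}, even when an admissible operating point exists \cite{Bolo}. These results leave a quantitative question. If the demand \emph{can} be served within the current limits and with voltage deviations at most $\rho$, what deviation can a decentralized controller guarantee?

We answer this question, asymptotically in $\rho$, for the nonlinear network model of \cite{MK} with a bound on the magnitude of each inverter current. The model has a common rotating frame and a real line Laplacian. Under Assumption~\ref{ass:load} on the loads and capacitors, the contributions are as follows.
\begin{itemize}
\item \textit{C1:} If the demand can be served with a fraction $\kappa<1$ of each rating, a saturated droop law has an attracting tube of radius $\Lambda(\kappa)\rho+O(\rho^2)$, where
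\begin{equation}\label{eq:Lambda}
\Lambda(\kappa)=1+\frac{1}{\sqrt{1-\kappa^2}} .
\end{equation}
The underlying bound is explicit and independent of the network (Theorem~\ref{thm:reserve}).
\item \textit{C2:} If the full ratings are needed, and the capacitors draw at most a fraction $c<1/2$ of them, a different smooth law has an attracting tube of size $O(\rho^{2/3})$. The tube lies entirely above the rated voltage, and its RMS deviation is at most $(H(c)+o(1))\rho^{2/3}$ (Theorem~\ref{thm:noreserve}), where
\begin{equation}\label{eq:H}
H(c)=\left(\frac{3}{2\sqrt2}\int_0^\pi\frac{\sin\theta\,d\theta}{\sqrt{1-2c\sin\theta}}\right)^{2/3}.
\end{equation}
\item \textit{C3:} Let $c<\min\{\kappa,1/2\}$. As the admissible overload grows, both constants are optimal for the local controllers and tubes of Definitions~\ref{def:local} and~\ref{def:tube}, even under constant demand (Theorem~\ref{thm:local}). For $\kappa=1$ and time-varying demand, no causal controller can reduce $H(c)$ below $2^{-2/3}H(c)$ (Theorem~\ref{thm:causal}). The lower bounds on the RMS deviation assume phasor deviations of order $\rho^{2/3}$, as in \textit{C2}.
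\end{itemize}

Several ideas come from other fields. Comparison with a clairvoyant opponent that has fewer resources is standard for online algorithms \cite{KP}. For one bus with a constant \emph{current} load, our problem is pursuit with imprecise observations. Rote \cite{Rote} showed that at equal speeds the distance in that game grows like $t^{1/3}$. The two-branch manoeuvre in Theorem~\ref{thm:causal} is borrowed from this setting, where it is also familiar from Problem~3 of the 2017 International Mathematical Olympiad. The angle estimate behind \eqref{eq:Lambda} is that of greedy pursuit \cite{KS}. The invariance of convex sets under diffusive coupling goes back to \cite{Wein}. To our knowledge, the two-thirds law, the network-independent comparison for CPLs and the matching constants are new.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the model and the objectives. Sections~\ref{sec:reserve} and~\ref{sec:noreserve} construct the controllers, and Section~\ref{sec:opt} proves the lower bounds. Sections~\ref{sec:example} and~\ref{sec:concl} contain an example and conclusions.

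\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We identify d-q vectors with complex numbers. A bar denotes conjugation, $\ip{\xi}{\zeta}=\re(\bar\xi\zeta)$, and $n_\theta=-\exp(j\theta)$. We use the following standard facts about a nonempty compact convex set $K\subset\mathbb C$ \cite{Schneider}.

The support function is $g_K(\theta)=\max_{\xi\in K}\ip{n_\theta}{\xi}$. The maximizer $p(\theta)$ is unique for all but countably many $\theta$. The distribution $S_K=g_K+g_K''$ is a nonnegative measure, namely boundary length as a function of the normal angle, and
\begin{equation}\label{eq:dp}
dp=jn_\theta\,dS_K,\qquad d(\re p)=\sin\theta\,dS_K .
\end{equation}
For a smooth, positively curved boundary the density of $S_K$ is the radius of curvature. Every uniformly bounded sequence of nonempty compact convex sets has a subsequence that converges in the Hausdorff metric. Along it, the support functions converge uniformly and the measures converge weakly.

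\subsection{Network Modelling}
Voltages are normalized so that the rated phasor is $1$. Bus $i$ has a capacitance $C_i>0$, an inverter with current $u_i$ and rating $I_i>0$, and a CPL with demand $s_i(t)=\frac23(P_i(t)-jQ_i(t))$. In a frame rotating at frequency $\omega\ge0$, the model of \cite{MK} with a current limit reads
\begin{equation}\label{eq:model}
C_i\dot v_i=u_i-j\omega C_iv_i-(\cL v)_i-\frac{s_i}{\bar v_i},\qquad |u_i|\le I_i .
\end{equation}
Here $(\cL v)_i=\sum_kG_{ik}(v_i-v_k)$, with conductances $G_{ik}=G_{ki}\ge0$ on an arbitrary finite graph. Demands and currents are measurable and locally bounded, and differential relations hold almost everywhere.

\begin{assumption}\label{ass:load}
There are constants $a,b,c\ge0$ such that, for all $i$ and $t$,
\[
|s_i(t)|\le a\re s_i(t)+bI_i,\qquad \omega C_i\le cI_i .
\]
\end{assumption}

The first inequality admits a consumer of any size whose power factor is at least $1/a$, together with any load or generation of modulus at most $bI_i/(1+a)$. In particular, a load may be arbitrarily large compared with its local inverter.

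\begin{remark}
A real Laplacian describes resistive lines. Suppose instead that the lines have admittances $\exp(-j\varphi)G_{ik}$ with a common angle $\varphi$, and that the capacitors are neglected. Multiplying the steady-state equations by $\exp(j\varphi)$ gives those of \eqref{eq:model} with $\omega=0$ and rotated currents and demands. Our statements about steady states therefore cover such inductive networks, with $c=0$ and Assumption~\ref{ass:load} imposed on the rotated demand. No claim is made about their transients.
\end{remark}

\section{Problem Formulation}\label{sec:problem}

\subsection{Derivation of the error dynamics}
As in \cite{MK}, we split the voltage into a nominal trajectory and an error. Our nominal trajectory, however, serves the \emph{true} demand. It appears only in the analysis and is unknown to the controller.

\begin{definition}\label{def:feasible}
Let $0<\rho<1$ and $0<\kappa\le1$. A demand is \emph{$(\rho,\kappa)$-feasible} if \eqref{eq:model} has a solution $z$, with currents $w$, such that $|z_i(t)-1|\le\rho$ and $|w_i(t)|\le\kappa I_i$ for all $i$ and $t\ge0$. We call $(z,w)$ a \emph{nominal solution}.
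\end{definition}

Define $(\cD f)_i=C_i\dot f_i+(\cL f)_i$ and $\Gamma(f,g)_i=\sum_kG_{ik}(f_i-f_k)\overline{(g_i-g_k)}$. Products are taken bus by bus, and we omit the index when no confusion arises. Expansion gives
\begin{equation}\label{eq:product}
\cD(f\bar g)=f\,\overline{\cD g}+\bar g\,\cD f-\Gamma(f,g).
\end{equation}
If $\phi$ is convex and differentiable at $f_i$, the tangent inequality gives
\begin{equation}\label{eq:convex}
(\cD\phi(f))_i\le\ip{\nabla\phi(f_i)}{(\cD f)_i}.
\end{equation}
Finally, let $W_i$ be real locally Lipschitz functions and $W_*=\max_iW_i$. At a maximizing bus $(\cL W)_i\ge0$. Hence, for almost every $t$ and every maximizing $i$,
\begin{equation}\label{eq:max}
C_i\dot W_*\le(\cD W)_i .
\end{equation}

Put $e=v-z$ and $\tz=z-1$. By \eqref{eq:model},
\begin{equation}\label{eq:error}
\cD\tz=w-j\omega Cz-\frac{s}{\bar z},\qquad
\cD e=u-w-j\omega Ce+\frac{s\bar e}{\bar v\bar z}.
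\end{equation}
The last term is proportional to the load, so the local inverter may be unable to dominate it. The next lemma absorbs it by using the nominal voltage as part of the barrier.

\begin{lemma}\label{lem:load}
Let $\varrho=\rho/(1-\rho)$ satisfy $a\varrho<1$, and set
\[
a'=\frac{a}{1-a\varrho},\qquad m=\frac{a(1+c\rho)+b}{1-a\varrho}.
\]
Under Assumption~\ref{ass:load}, every nominal solution satisfies $|s_i|+a'\re(\cD\tz)_i\le mI_i$.
\end{lemma}
\begin{proof}
Since $|1/\bar z-1|\le\varrho$,
\[
\re\cD\tz=\re w+\omega C\im\tz-\re(s/\bar z)\le(1+c\rho)I-\re s+\varrho|s|.
\]
Multiply by $a$, use $-a\re s\le bI-|s|$, and divide by $1-a\varrho$.
\end{proof}

For the case $\kappa=1$ we also need coordinates in which the load term cancels to first order.

\begin{lemma}\label{lem:x}
The corrected error $x=e+\tz\bar e$ satisfies $v-1-x=\tz(1-\bar e)$ and
\begin{align}
\cD x&=u-(1-\bar e)w-2j\omega C\re e-\Gamma(\tz,e)+R,\label{eq:x}\\
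R&=\tz\,\overline{\cD e}-j\omega C\tz\bar e+\frac{s\bar e(1-\bar v)}{\bar v\bar z}.\nonumber
\end{align}
\end{lemma}
\begin{proof}
The first identity follows from $v-1=\tz+e$. By \eqref{eq:product}, $\cD x=\cD e+\bar e\,\cD\tz+\tz\,\overline{\cD e}-\Gamma(\tz,e)$. Substitute \eqref{eq:error} in the first two terms.
\end{proof}

\subsection{Control Objectives}
We seek a control law with the following properties.
\begin{enumerate}
\item Each inverter respects its rating and measures only its own bus voltage.
\item One compact set attracts the nearby voltages, on every network and for every $(\rho,\kappa)$-feasible demand.
\item This set deviates as little as possible from the rated voltage.
\end{enumerate}
To give meaning to the third objective, we specify the competing designs.

\begin{definition}\label{def:local}
Consider networks built from identical inverter units with rating $1$ and $\omega C=c$, where bus $i$ carries an integer number $I_i$ of units. A \emph{local controller} reads only the voltage of its unit and, for each constant voltage $v$, can rest at some constant current $U(v)$ with $|U(v)|\le1$. A \emph{steady state} is a constant solution of \eqref{eq:model} with constant demand and $u_i=I_iU(v_i)$.
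\end{definition}

No regularity of $U$ is required. The class contains all static laws. By Brouwer's theorem, it also contains every time-invariant locally Lipschitz dynamic controller whose state is confined to a compact convex set, such as a bounded integrator.

\begin{definition}\label{def:tube}
A compact set $\cT\subset\mathbb C\setminus\{0\}$ is a \emph{$(\rho,\kappa)$-tube} of a local controller if:
\begin{enumerate}
\item[(T1)] for every network and constant $(\rho,\kappa)$-feasible demand satisfying Assumption~\ref{ass:load}, each steady state with all voltages within distance $3\rho$ of $\cT$ has all voltages in $\cT$;
\item[(T2)] $\cT$ contains a steady-state voltage of a single unloaded unit.
\end{enumerate}
\end{definition}

Condition (T1) is necessary for $\cT$ to attract all solutions that start within $3\rho$ of it. For a smooth static law, a convex $\cT$ and $c\le\kappa$, such attraction also implies (T2). Indeed, zero demand is then feasible with $z=1$. By the Poincar\'e--Bendixson theorem, $\cT$ contains an equilibrium of the unloaded unit or a periodic orbit enclosing one. The sets constructed in the next two sections are therefore tubes whenever $c\le\kappa$.

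\section{Boundedness of the error trajectory with a current reserve}\label{sec:reserve}

Fix $\nu>0$ and a smooth map $F_\nu\colon\mathbb C\to\mathbb C$ such that $|F_\nu|\le1$ and $F_\nu(\xi)=\xi/|\xi|$ for $|\xi|\ge\nu$. Consider the saturated droop law
\begin{equation}\label{eq:radial}
u_i=-I_iF_\nu(v_i-1).
\end{equation}

\begin{theorem}[Tube with a current reserve]\label{thm:reserve}
Let Assumption~\ref{ass:load} hold with $a\varrho<1$, and let the demand be $(\rho,\kappa)$-feasible. For $0<E<1-\rho$ put
\[
\gamma=\frac{E}{(1-\rho)(1-\rho-E)},\qquad\sigma=2\gamma a'\rho,\qquad\kappa'=\kappa+\gamma m .
\]
Suppose that $\kappa'<1$, and that both
\[
D=\sigma+\max\Big\{\rho+\nu,\ \frac{\rho}{\sqrt{1-\kappa'^2}}\Big\}
\quad\text{and}\quad D_0=\sigma+\max_i|e_i(0)|
\]
are smaller than $E$. Then the solution of \eqref{eq:model}, \eqref{eq:radial} exists for all $t\ge0$, and for every $i$
\[
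|v_i(t)-1|\le\rho+\max\{D,D_0\},\qquad\limsup_{t\to\infty}|v_i(t)-1|\le\rho+D .
\]
\end{theorem}
\begin{proof}
Let $W_i=|e_i|+\gamma a'(\rho+\re\tz_i)$, so that $|e_i|\le W_i\le|e_i|+\sigma$. Suppose that $D<W_*<E$, let $i$ be a maximizing bus, and put $n=e_i/|e_i|$.

We have $|e_i|\ge W_*-\sigma>\rho+\nu$, so $|v_i-1|>\nu$ and the inverter is saturated. The angle between $e_i$ and $v_i-1=e_i+\tz_i$ is acute, with sine at most $\rho/|e_i|$. Thus
\[
\ip{n}{u_i}\le-I_i\sqrt{1-\rho^2/(W_*-\sigma)^2}.
\]
Also $\ip{n}{je_i}=0$ and $|e_i|/(|v_i||z_i|)\le\gamma$. From \eqref{eq:convex}--\eqref{eq:error} and Lemma~\ref{lem:load},
\begin{align*}
C_i\dot W_*&\le\ip{n}{u_i}+\kappa I_i+\gamma\big(|s_i|+a'\re(\cD\tz)_i\big)\\
&\le I_i\Big(\kappa'-\sqrt{1-\rho^2/(W_*-\sigma)^2}\Big).
\end{align*}
The bracket is negative and decreasing for $W_*>D$. Hence $W_*\le\max\{D,D_0\}$ throughout. The voltages stay bounded and away from zero, so the solution is global. The same inequality then gives $\limsup W_*\le D$.
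\end{proof}

\begin{corollary}\label{cor:reserve}
Fix $a,b,c$ and $\kappa\in(0,1)$, and let $\nu\le(\Lambda(\kappa)-2)\rho$. For small $\rho$, there is a disc centred at $1$, of radius $\Lambda(\kappa)\rho+O(\rho^2)$, that attracts all solutions starting within $3\rho$ of it. This holds for every network and $(\rho,\kappa)$-feasible demand satisfying Assumption~\ref{ass:load}.
\end{corollary}
\begin{proof}
Take $E=(\Lambda(\kappa)+5)\rho$. Then $\gamma=O(\rho)$, $\sigma=O(\rho^2)$ and $D=(\Lambda(\kappa)-1)\rho+O(\rho^2)$. A start within $3\rho$ of the disc of radius $\rho+D$ gives $D_0\le D+5\rho+\sigma<E$.
\end{proof}

\begin{remark}
Once $\nu$ is fixed, the law \eqref{eq:radial} involves neither $\rho$ nor $\kappa$. Theorem~\ref{thm:reserve} applies simultaneously to every pair that meets its hypotheses. The guaranteed width thus adapts to the demand that actually occurs.
\end{remark}

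\section{Constrained regulation without a current reserve}\label{sec:noreserve}

The factor $\Lambda(\kappa)$ diverges as $\kappa\to1$. The following heuristic explains what replaces it. An inverter knows its error only up to the unknown $\tz_i$. On a barrier with radius of curvature $r$, it may therefore misdirect its current by an angle $\rho/r$, which wastes a fraction $\rho^2/(2r^2)$ of it. On the other hand, the factor $1-\bar e$ in \eqref{eq:x} shows that raising the voltage by $y$ reduces the required current by a fraction $y$. Since $r$ and $y$ are both comparable to the size of the tube, the two effects balance at size $\rho^{2/3}$.

From now on $c<1/2$, and we write
\[
\eps=\rho^{1/3},\qquad\psi(\theta)=1-2c|\sin\theta| .
\]
We first construct the cross-section of the tube.

\begin{lemma}\label{lem:body}
For every $H>H(c)$ there is a compact convex set $K\subset\{0<\re\xi<H\}$ whose boundary is smooth, with a smooth radius of curvature $r(\theta)>0$ satisfying
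\begin{equation}\label{eq:curv}
\frac{1}{2r(\theta)^2}<\psi(\theta)\re p(\theta)\qquad\text{for all }\theta .
\end{equation}
\end{lemma}
\begin{proof}
For $y_0>0$ and $0\le\theta\le\pi$ define
\[
Y_0(\theta)=\Big(y_0^{3/2}+\frac{3}{2\sqrt2}\int_0^\theta\frac{\sin\varphi\,d\varphi}{\sqrt{\psi(\varphi)}}\Big)^{2/3},\qquad r_0=\frac1{\sqrt{2\psi Y_0}} .
\]
Then $Y_0'=r_0\sin\theta$. Choose $y_0$ so small that $Y_0(\pi)<H$, and extend $r_0$ and $Y_0$ to even $2\pi$-periodic functions. There is a smooth, even, periodic $r>r_0$ with
\[
\int_0^\pi r\cos\theta\,d\theta=0,\qquad y_0+\int_0^\pi r\sin\theta\,d\theta<H .
\]
To obtain it, approximate $r_0$ uniformly from above. Then cancel the first integral by adding a nonnegative even bump at $0$ or at $\pi$. A narrow bump changes the second integral arbitrarily little, because $\sin\theta$ vanishes there.

The curve $p(\theta)=y_0+\int_0^\theta jn_\varphi r(\varphi)\,d\varphi$ is closed, and its tangent turns once, monotonically. It bounds a convex set with radius of curvature $r$. Finally, $Y_0\le\re p<H$ and $r>r_0$, which gives \eqref{eq:curv}.
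\end{proof}

Let $d(\xi)=\max_\theta\{\ip{n_\theta}{\xi}-g_K(\theta)\}$ be the signed distance to $\partial K$. It is convex and $1$-Lipschitz. Near $\partial K$ it is smooth, with $\nabla d(p(\theta)+tn_\theta)=n_\theta$, and its Hessian at $p(\theta)$ has norm $1/r(\theta)$. Choose a smooth $F\colon\mathbb C\to\mathbb C$ with $|F|\le1$ that equals $\nabla d$ near $\partial K$. The proposed law and tube are
\begin{equation}\label{eq:law}
u_i=-I_iF\Big(\frac{v_i-1}{\rho^{2/3}}\Big),\qquad\cT=1+\rho^{2/3}K .
\end{equation}

\begin{theorem}[Tube without a current reserve]\label{thm:noreserve}
Fix $a,b\ge0$, $0\le c<1/2$ and $H>H(c)$. There are $\tau,\rho_0>0$ such that the following holds for all $\rho<\rho_0$, and for every network and $(\rho,1)$-feasible demand satisfying Assumption~\ref{ass:load}. If all voltages start within $\tau\rho^{2/3}$ of $\cT$, the solution of \eqref{eq:model}, \eqref{eq:law} exists for all $t\ge0$. Its voltages stay within $2\tau\rho^{2/3}$ of $\cT$, satisfy
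\[
1<|v_i(t)|<1+H\rho^{2/3}\qquad\text{for all }i\text{ and }t\ge0,
\]
and lie in $\cT$ from some finite time onwards.
\end{theorem}
\begin{proof}
We choose $\tau$ small in terms of $K$ and $F$, and then $\rho_0$ small. Consider a time interval on which all voltages are within $3\tau\eps^2$ of $\cT$. There $e=O(\eps^2)$ and $|\tz|\le\eps^3$. By \eqref{eq:error}, both $\cD\tz$ and $\cD e$ are $O(I+|s|)$, and so $R=O(\eps^3(I+|s|))$. All implied constants are independent of the network.

\emph{Step 1: removal of the network terms.} The term $\Gamma(\tz,e)$ in \eqref{eq:x} contains the conductances, which can be arbitrarily large. Put $q^0=\frac12\eps^{-1/2}|\tz|^2+\frac12\eps^{1/2}|e|^2$. Young's inequality on each line gives
\[
|\Gamma(\tz,e)|\le\tfrac12\eps^{-1/2}\Gamma(\tz,\tz)+\tfrac12\eps^{1/2}\Gamma(e,e).
\]
By \eqref{eq:product}, the right-hand side appears with the opposite sign in $\cD q^0$. Hence, for a constant $A$,
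\[
|\Gamma(\tz,e)|+|R|+\cD q^0\le\eps^{-1/2}|\tz||\cD\tz|+\eps^{1/2}|e||\cD e|+|R|\le A\eps^{5/2}(I+|s|).
\]
Now put $q=q^0+A\eps^{5/2}a'\re\tz$. Then $q=O(\eps^{9/2})$, and Lemma~\ref{lem:load} gives
\begin{equation}\label{eq:corrector}
|\Gamma(\tz,e)|+|R|+\cD q\le A(1+m)\eps^{5/2}I .
\end{equation}

\emph{Step 2: the barrier inequality.} Define $W_i=\eps^2d(x_i/\eps^2)+q_i$. By the first identity of Lemma~\ref{lem:x},
\begin{equation}\label{eq:Wv}
\big|W_i-\eps^2d\big((v_i-1)/\eps^2\big)\big|\le2\eps^3 .
\end{equation}
Suppose that $W_*\ge-\tau\eps^2$, and let $i$ be a maximizing bus. Then $x_i/\eps^2=p(\theta)+\ell n_\theta$ for some $\theta$ and $|\ell|\le4\tau$. Equations \eqref{eq:convex}, \eqref{eq:max}, \eqref{eq:x} and \eqref{eq:corrector} yield
\begin{equation}\label{eq:barrier}
C_i\dot W_*\le\ip{n_\theta}{u_i}+|1-\bar e_i|I_i+2\omega C_i\sin\theta\re e_i+O(\eps^{5/2})I_i .
\end{equation}

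The argument of $F$ in \eqref{eq:law} is within $\eps(1+O(\eps^2))$ of $x_i/\eps^2$. At that argument $F$ is therefore a unit vector with $|F-n_\theta|\le\eps\big(1/r(\theta)+O(\tau+\eps)\big)$. Since $\ip{n_\theta}{F}=1-\frac12|F-n_\theta|^2$,
\[
\ip{n_\theta}{u_i}\le-I_i+I_i\eps^2\Big(\frac1{2r(\theta)^2}+O(\tau+\eps)\Big).
\]
Moreover, $|1-\bar e_i|=1-\re e_i+O(\eps^4)$ and $\re e_i=\eps^2\big(\re p(\theta)+O(\tau+\eps)\big)>0$. Using $\omega C_i\le cI_i$ in \eqref{eq:barrier}, we obtain
\[
C_i\dot W_*\le I_i\eps^2\Big(\frac1{2r(\theta)^2}-\psi(\theta)\re p(\theta)+O(\tau+\eps^{1/2})\Big).
\]
By \eqref{eq:curv} and compactness, the bracket is below a negative constant when $\tau$ and $\eps$ are small.

\emph{Step 3: conclusion.} It follows that $W_*(t)\le\max\{W_*(0),-\tau\eps^2\}$. By \eqref{eq:Wv}, the voltages stay within $\tau\eps^2+4\eps^3<2\tau\eps^2$ of $\cT$. They never reach distance $3\tau\eps^2$, so the solution is global and the estimates hold for all time. From some finite time onwards $W_*\le-\tau\eps^2$, and then \eqref{eq:Wv} places every voltage in $\cT$.

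For small $\tau$, the closed $2\tau$-neighbourhood of $K$ lies in $\{0<\re\xi<H\}$. The RMS bounds now follow from $|1+\eps^2\xi|=1+\eps^2\re\xi+O(\eps^4)$.
\end{proof}

\section{Optimality of the Tubes}\label{sec:opt}

The lower bounds study the set of all corrected errors that can occur under a given controller. We show that its convex hull cannot be curved too sharply. The next lemma converts this property into a bound on its height.

For a nonempty compact convex $K$, call $(\theta_0,\alpha)$ a \emph{test pair} if $\theta_0\in(0,\pi)$, the support point $p(\theta_0)$ is unique, $\alpha>0$, and $\alpha^2>2\psi(\theta_0)\re p(\theta_0)$.

\begin{lemma}\label{lem:height}
Let $\lambda>0$. Suppose that for every test pair, $S_K\ge(\lambda/\alpha)\,d\theta$ on a neighbourhood of $\theta_0$. Then $\max_{\xi\in K}\re\xi\ge\lambda^{2/3}H(c)$.
\end{lemma}
\begin{proof}
By \eqref{eq:dp}, $Y=\re p$ is nondecreasing on $(0,\pi)$. At almost every $\theta_0$, the measure $S_K$ has a finite density $r$, and $Y'=r\sin\theta_0$. The hypothesis gives $r\ge\lambda/\alpha$ whenever $\alpha>0$ and $\alpha^2>2\psi Y$. This forces $Y>0$ and $r\ge\lambda/\sqrt{2\psi Y}$. Thus
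\[
(Y^{3/2})'\ge\frac{3\lambda}{2\sqrt2}\,\frac{\sin\theta}{\sqrt{\psi(\theta)}}\qquad\text{almost everywhere.}
\]
The increase of a nondecreasing function is at least the integral of its derivative, and the claim follows from \eqref{eq:H}.
\end{proof}

We apply the lemma to limits $K_\rho\to K$ along a sequence $\rho\to0$. Compactness and the uniqueness of $p(\theta_0)$ give the following property of a test pair. There is an $\iota>0$ such that, for small $\rho$ and $|\theta-\theta_0|<\iota$,
\begin{equation}\label{eq:usc}
\xi\in K_\rho,\quad\ip{n_\theta}{\xi}\ge g_{K_\rho}(\theta)-\iota
\quad\Longrightarrow\quad\psi(\theta)\re\xi\le\tfrac12\alpha^2-\iota .
\end{equation}

\subsection{Local controllers}
Fix $\eta\in(0,1)$, $\kappa\in(0,1]$, $c<\min\{\kappa,1/2\}$, $a=0$ and $b\ge16/\eta$. Let $\cT$ be a $(\rho,\kappa)$-tube of a local controller $U$, contained in $\{|v-1|\le M\eps^2\}$ for a fixed $M$.

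A \emph{configuration} consists of a tree network, a constant demand with $|s_i|<bI_i$, a steady state with all voltages in $\cT$, and a constant nominal solution with $|w_i|<\kappa I_i$. Let $X$ be the set of corrected errors $x_i$ over all buses of all configurations. Its points are $O(\eps^2)$. It is nonempty by (T2), with $z=1$ and $w=jc$.

The next lemma attaches a small bus to a large network. The new bus moves the error by one step, and we are free to choose the voltage that its controller sees.

\begin{lemma}\label{lem:step}
There is a constant $A$, depending only on $M$ and $\eta$, such that the following holds for small $\rho$. Put $h=\eta\rho/4$ and $\chi(x)=\kappa(1-\re x)-A\rho$. If $x\in X$, $|y-x|\le(1-\eta)\rho$ and $|\zeta|\le\chi(x)$, then $1+y\in\cT$ and
\[
x':=x+h\big(U(1+y)-2jc\re x+\zeta\big)\in X .
\]
\end{lemma}
\begin{proof}
Since $|x'-x|\le3h$, we have $|y-x'|\le(1-\eta/4)\rho$. Also $y=O(\eps^2)$. For small $\rho$, the map $\xi\mapsto y-x'+\xi\,\overline{(y-\xi)}$ therefore sends the disc $|\xi|\le\rho$ into itself. By Brouwer's theorem it has a fixed point $\tz'$. The voltages $v'=1+y$ and $z'=1+\tz'$ have error $e'=y-\tz'$ and corrected error $x'$.

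Take a configuration with a bus whose corrected error is $x$, and let $v,z$ be the voltages of that bus. Attach to it one new unit through a conductance $1/h$, with voltages $v',z'$. Define the new demand $s'$ by the steady-state equation for $v'$, and then $w'$ by the equation for $z'$. Since $|v'-v|\le|y-x|+\rho|1-\bar e|\le3\rho$,
\[
|s'|=|v'|\,\big|U(v')-jcv'-(v'-v)/h\big|<16/\eta\le b .
\]
At the new bus, $\cD f=(f'-f)/h$. Both $z'-z$ and $e'-e$ are $O(\rho)$, so the terms $\Gamma$ and $R$ in \eqref{eq:x} are $O(\rho)$. Since $e'=x+O(\rho)$, comparing \eqref{eq:x} with the definition of $x'$ gives
\[
(1-\bar e')w'=-\zeta+O(\rho),\qquad|1-\bar e'|\ge1-\re x-O(\rho).
\]
These constants depend only on $M$ and $\eta$. Hence $|w'|<\kappa$ if $A$ is large enough.

It remains to restore the equations at the parent bus. Multiply all the old ratings, capacitances, conductances, demands and currents by an integer $N$, which preserves the old equations. Compensate for the new line by changing the parent's demand, and then its nominal current. Both changes are independent of $N$, so the strict bounds on these quantities persist for large $N$. We obtain a steady state for a feasible demand, with all voltages within $3\rho$ of $\cT$. By (T1), $v'\in\cT$. The enlarged network is thus a configuration, and $x'\in X$.
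\end{proof}

Let $p_X(\theta)$ maximize $\ip{n_\theta}{\cdot}$ over the closure of $X$, and put
\[
\mu(\theta)=\chi(p_X(\theta))+2c\sin\theta\re p_X(\theta).
\]

\begin{lemma}\label{lem:chord}
Let $\rho$ be small and $0<\beta<\pi/2$. If both $\mu(\theta+\beta)$ and $\mu(\theta-\beta)$ exceed $\cos\beta$, then
\[
|p_X(\theta+\beta)-p_X(\theta-\beta)|\ge2(1-\eta)\rho .
\]
\end{lemma}
\begin{proof}
Suppose not, and let $y$ be the midpoint of the two points. Since $n_{\theta+\beta}+n_{\theta-\beta}=2\cos\beta\,n_\theta$, one of the angles $\vartheta=\theta\pm\beta$ satisfies $\ip{n_\vartheta}{U(1+y)}\ge-\cos\beta$. Apply Lemma~\ref{lem:step}, with $\zeta=\chi(x)n_\vartheta$, to points $x\in X$ tending to $p_X(\vartheta)$. In the limit,
\[
\ip{n_\vartheta}{x'}\ge\ip{n_\vartheta}{p_X(\vartheta)}+h\big(\mu(\vartheta)-\cos\beta\big),
\]
which contradicts the definition of $p_X(\vartheta)$.
\end{proof}

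\begin{theorem}[Optimality among local controllers]\label{thm:local}
Fix $\eta\in(0,1)$, $\kappa\in(0,1]$, $0\le c<\min\{\kappa,1/2\}$, $a=0$ and $b\ge16/\eta$. Along any sequence $\rho\to0$, let $\cT_\rho$ be a $(\rho,\kappa)$-tube of a local controller, which may depend on all these parameters.
\begin{enumerate}
\item[(i)] If $\kappa<1$, then $\displaystyle\liminf\ \rho^{-1}\max_{v\in\cT_\rho}|v-1|\ge(1-\eta)\Lambda(\kappa)$.
\item[(ii)] If $\kappa=1$ and $\max_{v\in\cT_\rho}|v-1|=O(\rho^{2/3})$, then
\[
\liminf\ \rho^{-2/3}\max_{v\in\cT_\rho}\big(|v|-1\big)\ge(1-\eta)^{2/3}H(c).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Pass to a subsequence that realizes the lower limit. In (i) we may assume that this limit is finite. Lemmas~\ref{lem:step} and~\ref{lem:chord} then apply in both cases.

(i) Fix $\beta\in(\arccos\kappa,\pi/2)$. Since $\mu=\kappa+O(\eps^2)$ uniformly, Lemma~\ref{lem:chord} applies to every $\theta$ for small $\rho$. Consecutive points $p_l=p_X(2l\beta)$, $l\ge0$, are thus at least $2(1-\eta)\rho$ apart. Their maximality gives
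\[
\ip{n_{2l\beta}}{p_{l+1}-p_l}\le0\le\ip{n_{2(l+1)\beta}}{p_{l+1}-p_l}.
\]
Hence $p_{l+1}-p_l$ has direction $t_l=jn_{\varphi_l}$ for some $\varphi_l\in[2l\beta,2(l+1)\beta]$. With $\Delta=\sup_{x\in X}|x|$, summation by parts yields
\[
2N(1-\eta)\rho\le\sum_{l=0}^{N-1}\ip{t_l}{p_{l+1}-p_l}\le2\Delta+2\Delta\sum_{l=1}^{N-1}\sin\frac{\varphi_l-\varphi_{l-1}}2 .
\]
The half-angles lie in $[0,\pi]$, where the sine is concave, and their mean tends to $\beta$ as $N\to\infty$. Therefore $\Delta\ge(1-\eta)\rho/\sin\beta$.

By Lemma~\ref{lem:step}, $\cT_\rho$ contains the disc of radius $(1-\eta)\rho$ about $1+x$ for every $x\in X$. So $\max_{\cT_\rho}|v-1|\ge(1-\eta)\rho(1+1/\sin\beta)$. Let $\rho\to0$ and then $\beta\downarrow\arccos\kappa$.

(ii) Let $K_\rho$ be the closed convex hull of $\eps^{-2}X$, and pass to a subsequence with $K_\rho\to K$. Fix a test pair $(\theta_0,\alpha)$ and put $\beta=\alpha\eps$. By \eqref{eq:usc}, for $\theta$ near $\theta_0$ and small $\rho$,
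\[
\mu(\theta)=1-\psi(\theta)\re p_X(\theta)-A\eps^3\ge1-\big(\tfrac12\alpha^2-\iota\big)\eps^2-A\eps^3>\cos\beta .
\]
An arc is at least as long as its chord, so Lemma~\ref{lem:chord} gives $S_{K_\rho}([\theta-\beta,\theta+\beta])\ge2(1-\eta)\eps$ for $\theta$ near $\theta_0$. Integrating over a compact interval $J$ of such angles, we find
\[
2\beta\,S_{K_\rho}\big(J+[-\beta,\beta]\big)\ge2(1-\eta)\eps|J| .
\]
Weak convergence then gives $S_K(J)\ge(1-\eta)|J|/\alpha$. Thus Lemma~\ref{lem:height} applies with $\lambda=1-\eta$. Each $x\in X$ comes from a voltage $v\in\cT_\rho$ with $|v|\ge\re v\ge1+\re x-2\rho$, which completes the proof.
\end{proof}

The constants in Corollary~\ref{cor:reserve} and Theorem~\ref{thm:noreserve} are attained for every $b$. Letting $\rho\to0$ and then $b\to\infty$, we conclude that $\Lambda(\kappa)$ and $H(c)$ are the exact optimal constants in the settings of (i) and (ii).

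\subsection{Arbitrary causal controllers}
Communication and load measurements do not improve the exponent, because it is already forced by one bus. Take $I=1$ and $\omega C=c$, and rescale time so that $C=1$. A \emph{causal controller} fixes an initial voltage and assigns to each demand a solution of \eqref{eq:model}, in such a way that demands which agree on $[0,t]$ give voltages which agree on $[0,t]$.

\begin{theorem}[Optimality of the exponent]\label{thm:causal}
Fix $0\le c<1/2$ and $M>0$. Along a sequence $\rho\to0$, suppose that causal controllers keep $|v(t)-1|\le M\rho^{2/3}$ for all $t\ge0$ and all $(\rho,1)$-feasible demands with $|s|\le3$. Then, with the supremum taken over these times and demands,
\[
\liminf\ \rho^{-2/3}\sup\big(|v(t)|-1\big)\ge2^{-2/3}H(c).
\]
In particular, no causal controller guarantees a phasor deviation $o(\rho^{2/3})$.
\end{theorem}
\begin{proof}
Let $X$ now be the set of values $x(t)$ over all such demands, all their nominal solutions and all times. Let $K_\rho$ be the closed convex hull of $\eps^{-2}X$, and put $g=\eps^2g_{K_\rho}$. Pass to a subsequence that realizes the lower limit and has $K_\rho\to K$. Fix a test pair $(\theta_0,\alpha)$ and an angle $\theta$ near $\theta_0$, and write $n=n_\theta$. All estimates below are uniform in $\theta$.

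\emph{Step 1: one demand with two nominal solutions.} Choose a history that ends with $\ip{n}{x}\ge g(\theta)-\eps^5$, and continue it in two phases.

The first phase lasts a time $\rho$. Move $z$ linearly to $1$, with $w=-n$ and $s=\bar z(w-jcz-\dot z)$. Since $|\dot z|\le1$, we have $|s|\le3$ for small $\rho$.

The second phase lasts a time $\eps^2/\alpha$. Put $\kappa_0=\sqrt{1-\alpha^2\eps^2}-4\rho$ and $s=-\kappa_0n-jc$. Measuring $t$ from the start of this phase, consider the two trajectories $z_\pm=1\mp jn\alpha\eps t$. They stay within $\rho$ of $1$. Their currents $w_\pm=\dot z_\pm+jcz_\pm+s/\bar z_\pm$ satisfy
\[
|w_\pm+(\kappa_0\pm j\alpha\eps)n|\le3\rho ,
\]
so $|w_\pm|\le1$ for small $\rho$.

Either branch extends to all later times with $z$ constant, $w=0$ and $s=-jc|z|^2$. All corrected errors along both branches therefore belong to $X$. By causality, the two branches have the same voltage $v$ up to the end of the second phase. Their corrected errors $x_\pm$ at that time satisfy
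\begin{equation}\label{eq:split}
x_+-x_-=2\rho\,jn+O(\eps^5).
\end{equation}

\emph{Step 2: both branches stay near the support line.} On a single bus $\Gamma=0$, and here $R=O(\eps^3)$. Since $\ip{n}{u}\ge-1$, equation \eqref{eq:x} gives, in both phases and on both branches,
\[
\frac{d}{dt}\ip{n}{x}\ge-\tfrac12\alpha^2\eps^2-\psi(\theta)\re x-O(\eps^3).
\]
Both $x$ and the total duration are $O(\eps^2)$, so $\ip{n}{x}\ge g(\theta)-O(\eps^4)$ throughout. Then \eqref{eq:usc} applies to $x/\eps^2$ and gives $\psi(\theta)\re x\le\frac12\alpha^2\eps^2$. Integrating again with this bound,
\begin{equation}\label{eq:depth}
\ip{n}{x_\pm}\ge g(\theta)-\alpha\eps^4-O(\eps^5).
\end{equation}

\emph{Step 3: the curvature bound.} Put $\beta=2\alpha\eps$. We have $g(\theta\pm\beta)\ge\ip{n_{\theta\pm\beta}}{x_\pm}$ and $n_{\theta\pm\beta}=n\cos\beta\pm jn\sin\beta$. Hence \eqref{eq:split} and \eqref{eq:depth} imply
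\[
g(\theta+\beta)+g(\theta-\beta)-2g(\theta)\cos\beta\ge2\rho\sin\beta-2\alpha\eps^4-O(\eps^5)=2\alpha\eps^4-O(\eps^5).
\]
Divide by $\eps^2\beta^2=4\alpha^2\eps^4$. Since $g_{K_\rho}\to g_K$ uniformly, the left-hand side converges as a distribution to $g_K''+g_K=S_K$. Thus $S_K\ge d\theta/(2\alpha)$ near $\theta_0$. Lemma~\ref{lem:height} with $\lambda=1/2$, together with $|v|\ge1+\re x-2\rho$, proves the bound. The last assertion follows from $|v|-1\le|v-1|$.
\end{proof}

\section{Illustrative Example}\label{sec:example}

We evaluate Theorem~\ref{thm:reserve} for consumers with power factor at least $0.8$ and capacitors that draw at most $10\%$ of the rated current. Thus $a=1.25$, $b=0$ and $c=0.1$. Suppose that a planner could keep all phasors within $\rho=0.02$ of the rated value using $\kappa=0.75$. With $\nu=0.01$ and $E=0.036$,
\[
m\approx1.285,\quad\gamma\approx0.0389,\quad\sigma\approx0.0020,\quad\kappa'\approx0.800,\quad D\approx0.0353<E .
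\]
Starting from the planner's initial voltages, the law \eqref{eq:radial} keeps every phasor within $5.6\%$ of its rated value at all times. This holds for any number of buses, any conductances, any rate of load variation and any degree of local overload.

Without a reserve, \eqref{eq:H} gives $H(0)\approx1.65$ and $H(0.05)\approx1.70$. For $c=0.05$ and $\rho=10^{-3}$, the leading term $H(c)\rho^{2/3}$ is about $17\rho$. This figure only indicates the scale, since we have not computed the threshold $\rho_0$ of Theorem~\ref{thm:noreserve}.

\section{Conclusions}\label{sec:concl}

For AC microgrids with static resistive lines under Assumption~\ref{ass:load}, a demand that can be served with a small voltage deviation $\rho$ can also be served by a smooth local law within the same current limits. With a current reserve, the tube is wider by the factor $1+(1-\kappa^2)^{-1/2}$ to leading order. Without one, and for $c<1/2$, the controller creates a reserve by raising the voltage, and the tube has size $\rho^{2/3}$. The exponent is optimal among all causal controllers, and both constants are optimal among local controllers in the sense of Theorem~\ref{thm:local}.

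The lower bounds are worst-case results. They use trees with very unequal bus ratings in Theorem~\ref{thm:local}, and rapidly varying demand in Theorem~\ref{thm:causal}. The best constant for centralized causal control lies between $2^{-2/3}H(c)$ and $H(c)$, and its value remains open. So does the corresponding problem with line dynamics or without a common rotating frame.

\begin{thebibliography}{13}

\bibitem{MK}
G.~Michos and G.~C. Konstantopoulos, ``Decentralized voltage control of AC microgrids with constant power loads using control barrier functions,'' arXiv:2511.02438, 2025.

\bibitem{Kundu}
S.~Kundu, S.~Geng, S.~P. Nandanoori, I.~A. Hiskens, and K.~Kalsi, ``Distributed barrier certificates for safe operation of inverter-based microgrids,'' in \emph{Proc. American Control Conference}, 2019, pp. 1042--1047.

\bibitem{Monir}
N.~Monir, M.~S. Sadabadi, and S.~Soudjani, ``Passivity-based decentralized safe policy synthesis for DC microgrids,'' arXiv:2612.04182, 2026.

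\bibitem{Streit}
L.~Streitmatter, T.~Joswig-Jones, and B.~Zhang, ``Convexity and optimal online control of grid-interfacing converters with current limits,'' arXiv:2603.17135, 2026.

\bibitem{Irani}
A.~Iraniparast and D.~Gro{\ss}, ``Stability and convergence of multi-converter systems using projection-free power-limiting droop control,'' arXiv:2602.16036, 2026.

\bibitem{Zhu}
H.~Zhu and H.~J. Liu, ``Fast local voltage control under limited reactive power: Optimality and stability analysis,'' arXiv:1510.07013, 2015.

\bibitem{Qu}
G.~Qu, N.~Li, and M.~Dahleh, ``Real-time decentralized and robust voltage control in distribution networks,'' arXiv:1606.08101, 2016.

\bibitem{Bolo}
S.~Bolognani, R.~Carli, G.~Cavraro, and S.~Zampieri, ``On the need for communication for voltage regulation of power distribution grids,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~6, no.~3, pp. 1111--1123, 2019.

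\bibitem{KP}
B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{Journal of the ACM}, vol.~47, no.~4, pp. 617--643, 2000.

\bibitem{Rote}
G.~Rote, ``Pursuit-evasion with imprecise target location,'' in \emph{Proc. 14th ACM-SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{KS}
K.~Klein and S.~Suri, ``Trackability with imprecise localization,'' arXiv:1312.6573, 2013.

\bibitem{Wein}
H.~F. Weinberger, ``Invariant sets for weakly coupled parabolic and elliptic systems,'' \emph{Rendiconti di Matematica}, vol.~8, pp. 295--310, 1975.

\bibitem{Schneider}
R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
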